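\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\K}{\mathsf K}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}

\title{Relative approximation of the Cantor-Kantorovich metric in time subpolynomial in the horizon, for Markov chains of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cantor-Kantorovich metric compares two labeled Markov chains through their output words. The recursion of Banse, Romao, Abate and Jungers evaluates it in time exponential in the horizon, and recent schemes for total variation take time polynomial in the horizon. We give a deterministic algorithm with relative error $\varepsilon$ whose cost is subpolynomial in the horizon, for every discount factor. It applies to chains of bounded width, such as hidden Markov models with a fixed number of hidden states and any alphabet. For such chains, with rational data of size $L$, it approximates even the total variation distance on infinite words in time $2^{O(\sqrt{L\log L})}\varepsilon^{-O(1)}$. For the abstractions produced by the refinement procedure for which the metric was designed, we obtain a fully polynomial scheme with no restriction on width, discount factor or horizon.
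\end{abstract}

\section{Introduction}

Finite Markov models are used as abstractions of dynamical systems, and choosing between two abstractions requires a way to compare them. Banse, Romao, Abate and Jungers \cite{BRAJ} proposed the \emph{Cantor-Kantorovich metric}, an optimal transport cost in which a first disagreement after $i$ letters costs $2^{-i}$. Their main results \cite[Theorems 1 and 2]{BRAJ} compute this cost at horizon $k$ by visiting about $|A|^k$ words over the alphabet $A$, and bound the additive error of truncation by $2^{1-k}$.

Two features limit these results. First, an additive guarantee cannot rank models whose distances are all small, as may happen late in a refinement. Second, the discount factor $1/2$ hides all but the first few outputs. With a factor $\gamma$ close to $1$, the relevant horizon is of order $1/(1-\gamma)$, which can be exponential in the size of the input.

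Banse, Abate and Jungers \cite{BAJ} expressed the metric through total variation distances, proved exact evaluation \#P-hard, and asked for a polynomial approximation algorithm. Relative approximation of total variation has progressed by repeatedly compressing the set of prefixes. Feng, Liu and Liu \cite{FLL} treated fully observed Markov chains. Fu \cite{Fu} treated mixtures with a fixed number $K$ of components, deterministically and with dependence $k(k/\varepsilon)^{2K}$ on the horizon and accuracy, up to logarithms. Bhattacharyya, Cormode, Fu and Meel \cite{BCFM} gave a randomised scheme for structured probabilistic circuits, which include hidden Markov models of any size unrolled over a finite horizon. These schemes all take time at least linear in $k$. Combining their guarantees with repeated squaring does not remove the polynomial dependence, since each squaring doubles the error bound. At infinite horizon, Chen and Kiefer \cite{CK} proved that total variation can be approximated, and Kiefer \cite{Kiefer} gave a polynomial-space algorithm for terminating chains.

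\medskip\noindent\textbf{Contributions}\quad
A chain has \emph{width} at most $b$ if every output word leaves at most $b$ possibilities for the current state. For each fixed $b$, Theorem~\ref{thm:main} approximates the metric with discount factor $\gamma\in(0,1]$ and horizon $k\le\infty$, deterministically and with relative error $\varepsilon$, in time
\[
(L/\varepsilon)^{O(1)}\,2^{O(\sqrt{\log h\,\log L})},\qquad h=\min\{k,\ 1/(1-\gamma),\ 2^L\}.
\]
Here $L$ is the size of the rational data, as defined in Section~\ref{sec:prelim}. In particular, the time is $h^{\sigma}\operatorname{poly}(L/\varepsilon)$ for every fixed $\sigma>0$. This dependence on the horizon is the improvement over the schemes above. Unlike \cite{BCFM}, we need a bound on the width.

The main ingredient is a notion of approximation under which a product of $j$ factors amplifies the inherited relative error by a precision parameter $B$, however large $j$ is. We also show that the abstractions produced by the procedure \textsc{Refine} of \cite{BRAJ} are equivalent to small chains of width one. For them, Theorem~\ref{thm:abs} gives polynomial time, nearly linear in $1/\varepsilon$, for all $\gamma$ and $k$.

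\medskip\noindent\textbf{Outline}\quad
Section~\ref{sec:prelim} reduces the problem to a finite horizon. Section~\ref{sec:compress} introduces the notion of approximation and a compression procedure. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:app} treats abstractions. Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notations}\quad
We write $\log$ for the logarithm in base $2$, $u_+=\max\{u,0\}$, and $\one$ for a column of ones. Inequalities and absolute values of vectors and matrices are entrywise. We set $0/0=0$ and $d=4b^2$. Constants in $O(\cdot)$ depend only on $b$. Time means bit operations performed after reading the input.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and removes both the discount factor and the infinite horizon from the problem.

\subsection{Labeled Markov chains}

A labeled Markov chain $\Gamma=(S,A,\tau,\mu,l)$ has a finite state set $S$, a transition matrix $\tau$, an initial distribution $\mu$ and a labeling $l:S\to A$. Let $p(w)$ be the probability that its sequence of labels begins with $w$.

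\begin{definition}[Width]
The chain has width at most $b$ if, for every word $w$, at most $b$ states are endpoints of paths of positive probability labeled $w$.
\end{definition}

This holds, for instance, if each label is carried by at most $b$ states. A hidden Markov model with $b$ hidden states has this form, with pairs of a hidden state and an output as its states.

The input consists of two chains $\Gamma_1,\Gamma_2$ and a number $\gamma\in(0,1]$. All probabilities and $\gamma$ are written as fractions over a common denominator $Q\ge2$. With $n=|S_1|+|S_2|$, we put $L=n\lceil\log Q\rceil$, which is at most the length of the input so written. Unused labels are discarded, so $|A|\le n$.

\subsection{The Cantor-Kantorovich metric}

For distinct $w,w'\in A^k$, let $\mathsf C_\gamma(w,w')=\gamma^i$, where $i$ is the length of their longest common prefix, and let $\mathsf C_\gamma(w,w)=0$. Let $\K^k_\gamma$ be the least expectation of $\mathsf C_\gamma$ over the couplings of $p_1$ and $p_2$ on $A^k$, and let $\K^\infty_\gamma=\lim_k\K^k_\gamma$. The metric of \cite{BRAJ} is $\K^\infty_{1/2}$, while $\K^\infty_1$ is the total variation distance on infinite words.

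The following formula is due to \cite{BRAJ} for $\gamma=1/2$; see also \cite{BAJ}. Appendix~\ref{app:formula} gives the short proof for all $\gamma$.

\begin{proposition}\label{prop:formula}
Let $R_i=\sum_{w\in A^i}\min\{p_1(w),p_2(w)\}$. For finite $k\ge1$,
\begin{equation}\label{eq:formula}
\K^k_\gamma=1-\sum_{i=1}^{k-1}(1-\gamma)\gamma^{i-1}R_i-\gamma^{k-1}R_k
=\sum_{i=0}^{k-1}\gamma^i(R_i-R_{i+1}).
\end{equation}
In particular, $\K^k_\gamma$ is nondecreasing in $k$, and $\K^\infty_\gamma-\K^k_\gamma\le\gamma^k$.
\end{proposition}

Add to each chain an absorbing state with a common new label, and let every transition be diverted to it with probability $1-\gamma$. The middle expression in \eqref{eq:formula} is exactly
\[
\TV_k=\tfrac12\sum_{|w|=k}|p_1(w)-p_2(w)|
\]
for the modified chains. Their width is unchanged. Add also an unlabeled start state $\star_i$ to chain $i$, with outgoing probabilities $\mu_i$. From now on $A$, $p_i$, $n$ and $Q$ refer to the modified chains. We still have $n\log Q=O(L)$.

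On the disjoint union of the two state sets, let $M_a$ be the matrix of transitions into states labeled $a$, and put $M_{a_1\dots a_k}=M_{a_1}\cdots M_{a_k}$. Let $x_0=(\frac12,\frac12)$ and $z_0=(\frac12,-\frac12)$ be row vectors supported on $U_0=\{\star_1,\star_2\}$. Then
\begin{equation}\label{eq:tv}
\K^k_\gamma=\TV_k=\sum_{|w|=k}|z_0M_w\one|.
\end{equation}
A \emph{mode} is a nonempty set that is the support of some $x_0M_w$. A mode has at most $2b$ elements, and the support of $x_0M_{wa}$ depends only on $a$ and on the support of $x_0M_w$. The set $\cU$ of modes therefore has size at most $n^{2b}$, and it can be listed by graph search.

The next lemma is proved in Appendix~\ref{app:horizon}.

\begin{lemma}\label{lem:horizon}
For every $k\le\infty$, either $\TV_k=0$ or $\TV_k\ge Q^{-n}$. Moreover, with $H=(2b+1)!\,Q^{2bn}$, we have $\TV_\infty-\TV_{mn}\le H/\sqrt m$ for every integer $m\ge1$.
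\end{lemma}

Given $\varepsilon\in(0,1)$, which we may take to be a power of $1/2$, put $\varepsilon'=\varepsilon Q^{-n}/8$ and
\begin{equation}\label{eq:T}
T=\min\left\{k,\ \left\lceil\frac{\lceil\log(1/\varepsilon')\rceil}{1-\gamma}\right\rceil,\ n\lceil H/\varepsilon'\rceil^2\right\},
\end{equation}
where the middle term is infinite if $\gamma=1$. Then $0\le\K^k_\gamma-\TV_T\le\varepsilon'$. It is enough to compute a number $\widehat K$ with
\begin{equation}\label{eq:goal}
|\widehat K-\TV_T|\le\tfrac{\varepsilon}{4}\TV_T+\varepsilon'.
\end{equation}
Indeed, if $\K^k_\gamma=0$, then $|\widehat K|<Q^{-n}/2$. Otherwise $|\widehat K-\K^k_\gamma|\le\frac\varepsilon2\K^k_\gamma$ and $\widehat K\ge Q^{-n}/2$. Replacing values below $Q^{-n}/2$ by zero thus gives relative error at most $\varepsilon$ in both cases. Note that $\log(2T)=O(L_\varepsilon)$, where $L_\varepsilon=L+\log(1/\varepsilon)$.

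\section{A procedure to compress tables of matrices}\label{sec:compress}

We shall replace the matrices in \eqref{eq:tv} by a short list. This section specifies what the list must preserve and then constructs it. An integer precision parameter $B\ge2$ is fixed throughout.

\subsection{Tables and their approximations}

A \emph{block} from $U\in\cU$ to $U'\in\cU$ is a nonnegative $U\times U'$ matrix. It has at most $d$ entries. A \emph{table} $\cT$ is a finite list of blocks such that $\sum_{X\text{ from }U}X\one\le\one$ for each mode $U$. The product $\cT\cT'$ lists all products $XX'$ in which $X'\in\cT'$ starts at the mode where $X\in\cT$ ends. It is again a table. The identity table $\mathcal I$ has one identity block per mode.

The table $\mathcal E$ contains, for each mode $U$ and each letter $a$ leading from $U$ to a mode $U'$, the $U\times U'$ submatrix of $M_a$. By \eqref{eq:tv}, $\TV_T$ is the sum of $|z_0X\one|$ over the blocks of $\mathcal E^T$ starting at $U_0$.

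A probe describes the surroundings of a block inside a longer product, together with the hidden states at its two ends.

\begin{definition}[Probe]
A probe is a tuple $\xi=(U,U',s,s',x,z,y)$, where $U,U'$ are modes, $s\in U$, $s'\in U'$, $x,z$ are rows on $U$ with $|z|\le x$, and $y\ge0$ is a column on $U'$. Put $\|\xi\|=\|x\|_1\|y\|_1$. A block $X$ from $U$ to $U'$ has \emph{weight} $x_sX_{ss'}y_{s'}$ and \emph{ratio}
\[
r(X)=\frac{zXy}{xXy}\in[-1,1].
\]
For a function $g$, let $\cT_\xi[g]=\sum_X x_sX_{ss'}y_{s'}\,g(r(X))$, summed over the blocks of $\cT$ from $U$ to $U'$.
\end{definition}

The total weight $\cT_\xi[1]$ is at most $\|\xi\|$. We test tables against smoothed tails of the ratio. Let $\Theta$ be $1$ plus the mean of $B$ independent uniform variables on $[0,1]$, and for $\lambda\ge0$ define
\[
G_\lambda(u)=\E\,(|u|-\lambda\Theta)_+ .
\]
This function is $1$-Lipschitz in $u$ and nonincreasing in $\lambda$, and $G_0(u)=|u|$. Since $1\le\Theta\le2$,
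\begin{equation}\label{eq:G}
(|u|-2\lambda)_+\le G_\lambda(u)\le(|u|-\lambda)_+,
\qquad 0\le G_\lambda-G_{\lambda'}\le2\lambda'\quad(\lambda\le\lambda').
\end{equation}
For $\lambda>0$, the function $G_\lambda$ vanishes near $0$. On each half-line it is a $1$-Lipschitz function averaged $B$ times over intervals of length $\lambda/B$. It is therefore of class $C^B$, and
\begin{equation}\label{eq:smooth}
|G_\lambda^{(B)}|\le(2B/\lambda)^{B-1}.
\end{equation}

\begin{definition}[Approximation]\label{def:approx}
Let $\Lambda\ge1$. A table $\cT'$ is an $(\alpha,\Lambda,\delta)$-approximation of $\cT$ if, for every probe $\xi$ and every $\lambda\ge0$,
\begin{align}
|\cT'_\xi[1]-\cT_\xi[1]|&\le\delta\|\xi\|,\label{eq:mass}\\
|\cT'_\xi[G_\lambda]-\cT_\xi[G_\lambda]|&\le\alpha\,\cT_\xi[G_{\Lambda\lambda}]+\delta\|\xi\|.\label{eq:approx}
\end{align}
\end{definition}

At $\lambda=0$, and apart from the additive term, \eqref{eq:approx} is a relative guarantee of the kind used in \cite{Fu,BCFM}. For $\lambda>0$ it says more: the error at scale $\lambda$ is charged only to ratios above the much larger scale $\Lambda\lambda$. The property persists if $\alpha$ or $\delta$ increases, or if $\Lambda$ decreases.

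\begin{lemma}\label{lem:context}
Let $\Omega=8b^3|\cU|$. Given tables $\mathcal A,\mathcal B$ and a probe $\xi$, there are probes $\xi_c$ and numbers $\kappa_c\in[0,1]$ with $\sum_c\|\xi_c\|\le\Omega\|\xi\|$ such that, for all $\cT$ and $g$,
\[
(\mathcal A\cT\mathcal B)_\xi[g]=\sum_c\kappa_c\,\cT_{\xi_c}[g].
\]
Hence, if $\cT'$ is an $(\alpha,\Lambda,\delta)$-approximation of $\cT$, then $\mathcal A\cT'\mathcal B$ is an $(\alpha,\Lambda,\Omega\delta)$-approximation of $\mathcal A\cT\mathcal B$.
\end{lemma}

\begin{proof}
Let $c$ range over the tuples $(X^-,X^+,v,v')$, where $X^-\in\mathcal A$ goes from $U$ to some $V$, $X^+\in\mathcal B$ goes from some $V'$ to $U'$, $v\in V$ and $v'\in V'$. Put
\[
\xi_c=(V,V',v,v',xX^-,zX^-,X^+y),\qquad
\kappa_c=\frac{x_sX^-_{sv}}{(xX^-)_v}\cdot\frac{X^+_{v's'}y_{s'}}{(X^+y)_{v'}}.
\]
The identity follows by expanding $(X^-XX^+)_{ss'}$. For the norms, we have $\sum_{X^-}\|xX^-\|_1\le\|x\|_1$ and $\sum_{X^+}\|X^+y\|_1\le2b|\cU|\|y\|_1$, and there are at most $4b^2$ pairs $(v,v')$.
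\end{proof}

\begin{lemma}\label{lem:absorb}
Let $\beta\le1/2$ and $\Lambda\ge1$, and let $(\cQ^\theta)$ be a family of tables containing $\cQ^0$. Suppose that, for all $\theta,\xi,\lambda$, we have $|\cQ^\theta_\xi[1]-\cQ^0_\xi[1]|\le\delta\|\xi\|$ and
\[
|\cQ^\theta_\xi[G_\lambda]-\cQ^0_\xi[G_\lambda]|\le\beta\sup_{\theta'}\cQ^{\theta'}_\xi[G_{\Lambda\lambda}]+\delta\|\xi\|.
\]
Then each $\cQ^\theta$ is a $(2\beta,\Lambda,2\delta)$-approximation of $\cQ^0$. In particular, successive $(\alpha_i,\Lambda,\delta_i)$-approximations with $\sum\alpha_i\le1/2$ compose to a $(2\sum\alpha_i,\Lambda,2\sum\delta_i)$-approximation.
\end{lemma}

\begin{proof}
Since $G_{\Lambda\lambda}\le G_\lambda$, the hypothesis gives $\sup_\theta\cQ^\theta_\xi[G_\lambda]\le2\cQ^0_\xi[G_\lambda]+2\delta\|\xi\|$ for all $\lambda$. Substitute this bound, at scale $\Lambda\lambda$, into the hypothesis.
\end{proof}

\subsection{The compression procedure}

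A \emph{frame} of a finite nonempty family of nonzero vectors in $\mathbb R^d$ is a subfamily that is a basis of their span and has maximal volume among such bases. It is a barycentric spanner \cite{AK}: by Cramer's rule, every member of the family has coordinates in $[-1,1]$ in the frame. Consequently, for every linear form $f$ and every member $X$,
\begin{equation}\label{eq:frame}
|f(X')|\ge|f(X)|/d\quad\text{for some }X'\text{ in the frame}.
\end{equation}

Algorithm~\ref{alg:compress} combines the peeling of such subfamilies, as in the coreset construction of Varadarajan and Xiao \cite{VX}, with moment matching by Carath\'eodory's theorem, as in the recombination method of Litterer and Lyons \cite{LL}.

\begin{algorithm}[ht]
\caption{$\textsc{Compress}(\cT,\Lambda)$}\label{alg:compress}
\begin{algorithmic}[1]
\STATE Round all entries down to multiples of $2^{-2B}$ and delete zero blocks.
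\STATE Put two blocks in the same \emph{box} if they have the same modes, the same zero entries, and the same $\lfloor\log X_e\rfloor$ at each nonzero entry $e$.
\STATE In each box, repeatedly remove a frame of the remaining blocks. This partitions the box into frames $P_1,P_2,\dots$. For $i\ge0$, \emph{shell} $i$ is the union of the $P_t$ with $2^i\le t<2^{i+1}$.
\STATE Divide shell $i$ into \emph{cells} by a grid of side $\eta=1/(48d^4B\Lambda)$ in the coordinates of $P_{2^i}$.
\STATE In each cell, find a basic nonnegative solution $(c_X)$ of the equations $\sum_Xc_X\Pi(X)=\sum_X\Pi(X)$, where $\Pi$ ranges over the monomials of degree at most $B^2$ in the entries.
\RETURN the list of blocks $c_XX$ with $c_X>0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:compress}
Let $\Lambda\ge1$ be an integer and let $\cT$ be a rational table with at most $2^B$ blocks. Algorithm~\ref{alg:compress} returns a $(1/\Lambda,\Lambda,10\cdot2^{-B})$-approximation of $\cT$ whose total bit length is $(nB\Lambda)^{O(1)}$. Its running time is polynomial in $n$, $B$, $\Lambda$ and the bit length of $\cT$.
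\end{proposition}

\begin{proof}
\emph{Size and time.} There are at most $|\cU|^2(2B+2)^d$ boxes, $2B$ shells per box and $(2/\eta+1)^d$ cells per shell. The system in line 5 has the solution $c_X=1$. It has at most $(B^2+1)^d$ equations, whose coefficients have $B^{O(1)}$ bits. Linear programming thus finds a basic solution with $B^{O(1)}$ nonzero coordinates of $B^{O(1)}$ bits each. Frames are found by comparing the Gram determinants of all subfamilies of size at most $d$. Line 5 preserves the sum of the blocks in each cell, so the output is a table.

\emph{Rounding.} Fix a probe and $\lambda\in[0,1]$; for $\lambda>1$, $G_\lambda$ vanishes on all ratios. Write $m(X)=xXy$ and $f(X)=zXy$. If $X$ is rounded to $\widetilde X$, then its weight, $m$ and $f$ each change by at most $e=2^{-2B}\|\xi\|$. Also
\[
m(\widetilde X)\,|r(X)-r(\widetilde X)|=|(m(\widetilde X)-m(X))r(X)+f(X)-f(\widetilde X)|\le2e .
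\]
The weight of $\widetilde X$ is at most $m(\widetilde X)$. Line 1 therefore changes $\cT_\xi[1]$ and each $\cT_\xi[G_u]$ by at most $3\cdot2^{-B}\|\xi\|$. Line 5 preserves the total weight of each cell, so \eqref{eq:mass} holds.

\emph{Variation within a cell.} Consider a box of positive weight. There are $a,m_0>0$ such that its blocks have weights in $[a,2a]$ and satisfy $m_0\le m\le2m_0$. For shell $i$, put $\rho=\max_{X\in P_{2^i}}|f(X)|/m_0$. On this shell $|f|\le d\rho m_0$. Within a cell, $f$ varies by at most $d\eta\rho m_0$ and $m$ by at most $2d\eta m_0$. Hence $r$ varies by at most $3d^2\eta\rho$. We distinguish two cases.

\emph{Case 1: $3d^2\eta\rho<\lambda/(2B)$.} Let $r_0$ be the ratio of one block in the cell. The function
\[
\widetilde r=r_0+(f-r_0m)\,\frac{1-(1-m/(2m_0))^B}{m}
\]
is a polynomial of degree at most $B$ in the entries. On the cell it lies between $r_0$ and $r$, and $|\widetilde r-r|\le2^{-B}$. Let $P$ be the Taylor polynomial of $G_\lambda$ of degree $B-1$ at $r_0$. By \eqref{eq:smooth},
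\[
|G_\lambda(r)-P(\widetilde r)|\le2^{-B}+\frac{\lambda}{2B\cdot B!}\le2\cdot2^{-B}.
\]
The polynomial $X_{ss'}P(\widetilde r(X))$ has degree at most $B^2$, so line 5 preserves its weighted sum. All cells in this case together contribute an error of at most $4\cdot2^{-B}\|\xi\|$.

\emph{Case 2: $3d^2\eta\rho\ge\lambda/(2B)$, that is, $\rho\ge8d^2\Lambda\lambda$.} The shell has at most $d2^i$ blocks, and the weight of each cell is preserved. Its error is thus at most $6d^3\eta\,a2^i\rho$. By \eqref{eq:frame}, each of $P_1,\dots,P_{2^i}$ contains a block with $|r|\ge\rho/(2d)$. By \eqref{eq:G}, such a block has $G_{\Lambda\lambda}(r)\ge\rho/(4d)$. The box therefore contributes at least $a2^i\rho/(4d)$ to the value of $G_{\Lambda\lambda}$ on the rounded table, and the error of the shell is at most $24d^4\eta$ times this contribution. Summing over at most $2B$ shells gives the factor $48d^4B\eta=1/\Lambda$.

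Summing over boxes, and adding the rounding errors for $G_\lambda$ and $G_{\Lambda\lambda}$, gives \eqref{eq:approx} with $\delta=(4+3+3)2^{-B}$.
\end{proof}

\section{Approximating the Cantor-Kantorovich metric}\label{sec:main}

We first bound the growth of errors in a long product of tables, and then derive the main theorem.

\subsection{Products of many tables}

The next lemma singles out a small set of blocks that accounts for the unusually large ratios of all probes at once. It is used only in the analysis. Put $N=(B+1)^d$.

\begin{lemma}\label{lem:outliers}
Fix a table $\cT$, an integer $j\ge1$, modes $U,U'$ and states $s\in U$, $s'\in U'$. Among the blocks from $U$ to $U'$ there is a set $O$ of \emph{outliers} with
\[
\sum_{X\in O}X_{ss'}\le\frac1{2j}\sum_XX_{ss'}
\]
such that every probe $\xi$ with these modes and states admits $t\in[0,1]$ with the following properties.
\begin{enumerate}
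\item[(a)] The blocks outside $O$ with $|r|>t$ have total weight at most $2b\,2^{-B}\|\xi\|$.
\item[(b)] The blocks with $|r|\ge t/(4d)$ have total weight at least $\cT_\xi[1]/(2jdN)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ignore the blocks with $X_{ss'}=0$. Let $\widehat X$ be $X$ divided by its largest entry. Sort the blocks into at most $N$ classes according to the integers $\lfloor\log\max\{\widehat X_e,2^{-B}\}\rfloor$, where $e$ ranges over the entries.

Give each block the budget $X_{ss'}$, and let $a=\sum_XX_{ss'}/(2jdN)$. In each class, choose a frame of the vectors $\widehat X$ whose budget is positive, and decrease the budgets of its members at unit rate. Choose a new frame whenever a budget reaches zero. Stop at time $a$, or earlier if no budget remains. Let $O$ consist of the blocks whose budget is exhausted. Each class spends at most $da$, which gives the bound on $O$.

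Fix a probe. If $x_sy_{s'}=0$, take $t=0$. Otherwise call $X$ \emph{faint} if $x\widehat Xy<2^{-B}\|\xi\|$. The largest entries of the blocks sum to at most $2b$, so the faint blocks have total weight at most $2b\,2^{-B}\|\xi\|$. Let $t$ be the largest $|r|$ among the blocks that are neither faint nor outliers, and $t=0$ if there are none. Then (a) holds, and (b) is trivial if $t=0$.

Suppose that $t>0$ is attained at $X$. The budget of $X$ remained positive until time $a$. By \eqref{eq:frame}, at each moment some block $X'$ in its class with $|z\widehat X'y|\ge|z\widehat Xy|/d$ was spending. These blocks therefore satisfy $\sum X'_{ss'}\ge a$. Each of them has $\widehat X'_e\le2\widehat X_e+2^{1-B}$ for all $e$, so
\[
x\widehat X'y\le2x\widehat Xy+2^{1-B}\|\xi\|\le4x\widehat Xy.
\]
Hence $|r(X')|\ge t/(4d)$, which proves (b).
\end{proof}

\begin{proposition}\label{prop:product}
Let $\cT'_i$ be an $(\alpha,\Lambda,\delta)$-approximation of $\cT_i$ for $i=1,\dots,j$. Assume that $\Lambda\ge16d$, $\delta\ge2^{-B}$ and
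\[
\beta:=2B\alpha+32d^2Nj^2/\Lambda\le1/2 .
\]
Then $\cT'_1\cdots\cT'_j$ is a $(2\beta,\ \Lambda/(16d),\ 12bj\Omega\delta)$-approximation of $\cT_1\cdots\cT_j$.
\end{proposition}

\begin{proof}
Put $\Lambda^-=\Lambda/(16d)$. For $\theta\in[0,1]$, let $\cT_i^\theta$ list the blocks of $\cT_i$ multiplied by $1-\theta$ and those of $\cT'_i$ multiplied by $\theta$. Let $\cQ^\theta=\cT^\theta_1\cdots\cT^\theta_j$. We bound the derivative of $\cQ^\theta_\xi[G_\lambda]$ at a fixed $\theta$. Apply Lemma~\ref{lem:outliers} to each $\cT^\theta_i$, for all modes and states.

\emph{Step 1: one factor.} Fix $i$ and a probe $\xi$, omit both as subscripts, and write $\Delta[g]=\cT'[g]-\cT[g]$. Since $\alpha\le1/2$, \eqref{eq:approx} gives $\cT[G_u]\le2\cT^\theta[G_u]+2\delta\|\xi\|$ for every $u\ge0$. Therefore
\begin{equation}\label{eq:sym}
|\Delta[G_u]|\le2\alpha\,\cT^\theta[G_{\Lambda u}]+2\delta\|\xi\|.
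\end{equation}
Take $t$ from Lemma~\ref{lem:outliers}, and put $\lambda'=\max\{\lambda,t/\Lambda\}$. The function $G_{\Lambda\lambda'}$ vanishes on $[-t,t]$ and is at most $G_{\Lambda^-\lambda}$. By \eqref{eq:sym} and (a),
\begin{equation}\label{eq:large}
|\Delta[G_{\lambda'}]|\le2\alpha\,\cT^\theta[G_{\Lambda^-\lambda};O]+(2+2b)\delta\|\xi\|,
\end{equation}
where ``$;O$'' restricts the sum to outliers.

If $\lambda'>\lambda$, we must also treat $G_\lambda-G_{\lambda'}$. This function takes values in $[0,2t/\Lambda]$, so \eqref{eq:mass} alone gives
\[
|\Delta[G_\lambda-G_{\lambda'}]|\le\frac{2t}{\Lambda}\bigl(\cT^\theta[1]+\delta\|\xi\|\bigr).
\]
In this case $\Lambda^-\lambda<t/(16d)$. Thus $G_{\Lambda^-\lambda}(r)\ge t/(8d)$ whenever $|r|\ge t/(4d)$, and (b) yields
\[
t\,\cT^\theta[1]\le16d^2Nj\,\cT^\theta[G_{\Lambda^-\lambda}].
\]
Combining these bounds with \eqref{eq:large}, we obtain in all cases
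\begin{equation}\label{eq:one}
|\Delta[G_\lambda]|\le2\alpha\,\cT^\theta[G_{\Lambda^-\lambda};O]
+\frac{32d^2Nj}{\Lambda}\,\cT^\theta[G_{\Lambda^-\lambda}]+5b\delta\|\xi\|.
\end{equation}
The inherited error $\alpha$ now multiplies only the contribution of the outliers.

\emph{Step 2: counting outliers.} Fix a probe $\xi$ for the whole product. A \emph{path} $\omega$ is a sequence $s_0,X_1,s_1,\dots,X_j,s_j$, where the blocks $X_i\in\cT^\theta_i$ lead from $U$ to $U'$ through matching modes, each state lies in the corresponding mode, $s_0=s$ and $s_j=s'$. Give it the weight
\[
W(\omega)=x_sy_{s'}\prod_{i=1}^j(X_i)_{s_{i-1}s_i}
\]
and the ratio $r(\omega)=r(X_1\cdots X_j)$. Then $\cQ^\theta_\xi[g]=\sum_\omega W(\omega)g(r(\omega))$.

Let $o(\omega)$ count the indices $i$ at which $X_i$ is an outlier for its modes and the states $s_{i-1},s_i$. Once all modes and states are fixed, $W$ is a multiple of a product probability measure, under which each block is an outlier with probability at most $1/(2j)$. Hence
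\begin{equation}\label{eq:count}
\sum_{o(\omega)\ge B}W(\omega)\le\binom jB(2j)^{-B}\|\xi\|\le2^{-B}\|\xi\|.
\end{equation}

\emph{Step 3: summing over the factors.} By multilinearity, the derivative of $\cQ^\theta_\xi[G_\lambda]$ is the sum over $i$ of the difference between two values: the one with $\cT'_i$ in place of $\cT^\theta_i$, and the one with $\cT_i$ in its place. Decompose each difference by Lemma~\ref{lem:context}, apply \eqref{eq:one} to each resulting probe, and expand again over paths. This gives
\begin{align*}
\left|\frac{\partial}{\partial\theta}\cQ^\theta_\xi[G_\lambda]\right|
&\le\sum_\omega W(\omega)\left(2\alpha\,o(\omega)+\frac{32d^2Nj^2}{\Lambda}\right)G_{\Lambda^-\lambda}(r(\omega))+5bj\Omega\delta\|\xi\|\\
&\le\beta\,\cQ^\theta_\xi[G_{\Lambda^-\lambda}]+6bj\Omega\delta\|\xi\|.
\end{align*}
The second inequality uses \eqref{eq:count}, $2\alpha\,o(\omega)\le j$ and $G_{\Lambda^-\lambda}(r(\omega))\le1$. In the same way, \eqref{eq:mass} bounds the absolute value of the derivative of $\cQ^\theta_\xi[1]$ by $j\Omega\delta\|\xi\|$. Integrate in $\theta$ and apply Lemma~\ref{lem:absorb}.
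\end{proof}

\subsection{A recursive algorithm}

The operation $\textsc{Multiply}(\cT_1,\dots,\cT_m)$ starts from $\mathcal C_0=\mathcal I$, computes
\[
\mathcal C_i=\textsc{Compress}(\mathcal C_{i-1}\cT_i,\Lambda_0)\qquad(i=1,\dots,m),
\]
and returns $\mathcal C_m$. Algorithm~\ref{alg:main} uses it to raise $\mathcal E$ to the power $T$ in a large base $j$. The integer $C_b$ is a sufficiently large constant depending only on $b$.

\begin{algorithm}[ht]
\caption{$\textsc{Relative-CK}(\Gamma_1,\Gamma_2,\gamma,k,\varepsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Build $\mathcal E$, take $T$ from \eqref{eq:T}, and set $B\gets C_bL_\varepsilon$.
\STATE Let $q$ and $j$ be the least positive integers with $B^{q^2}\ge2T$ and $j^q>T$.
\STATE $\Lambda_0\gets520\,d^2Nj^2(128dB)^q/\varepsilon$.
\STATE Write $T=\sum_{i<q}t_ij^i$ with $0\le t_i<j$. Set $\mathcal F\gets\mathcal E$ and $\mathcal R\gets\mathcal I$.
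\FOR{$i=0,\dots,q-1$}
\STATE $\mathcal R\gets\textsc{Multiply}(\mathcal R,\mathcal F,\dots,\mathcal F)$, with $t_i$ copies of $\mathcal F$.
\STATE $\mathcal F\gets\textsc{Multiply}(\mathcal F,\dots,\mathcal F)$, with $j$ copies of $\mathcal F$.
\ENDFOR
\STATE $\widehat K\gets\sum|z_0X\one|$, summed over the blocks of $\mathcal R$ starting at $U_0$.
\RETURN $\widehat K$ if $\widehat K\ge Q^{-n}/2$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $b\ge1$ there is a constant $c$ with the following property. Let $\Gamma_1,\Gamma_2$ be rational labeled Markov chains of width at most $b$, let $\gamma\in(0,1]$ be rational, let $k\in\{1,2,\dots\}\cup\{\infty\}$, and let $\varepsilon\in(0,1)$. The deterministic Algorithm~\ref{alg:main} returns a number within $\varepsilon\K^k_\gamma$ of $\K^k_\gamma$, in time at most
\[
(L/\varepsilon)^c\,2^{c\sqrt{\log h\,\log L}},\qquad h=\min\{k,\ 1/(1-\gamma),\ 2^L\}.
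\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $\Xi=\sqrt{\log(2T)\log B}+\log(B/\varepsilon)$. By line 2, both $q\log B$ and $\log j$ are $O(\Xi)$, and hence so is $\log\Lambda_0$. Since $n=O(B)$, the initial tables and the outputs of Proposition~\ref{prop:compress} have bit length $2^{O(\Xi)}$. So does a product of two such tables. Also $q\log j\le q+\log T$, and therefore
\[
\log\bigl(\Omega(44bj\Omega)^q/\varepsilon'\bigr)=O(L_\varepsilon+\Xi).
\]
The constants here do not depend on $C_b$, and $\Xi=O(L_\varepsilon+\log B)$. For $C_b$ large enough, it follows by induction that every input of \textsc{Compress} has at most $2^B$ blocks. It also follows that
\begin{equation}\label{eq:delta}
\Omega(44bj\Omega)^q\,2^{-B}\le\varepsilon'.
\end{equation}

\emph{Accuracy.} Define $\Lambda_i=\Lambda_0/(16d)^i$, $\delta_i=(44bj\Omega)^i2^{-B}$, $\alpha_0=0$ and
\[
\alpha_{i+1}=8B\alpha_i+130d^2Nj^2/\Lambda_i .
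\]
For $i\le q$ we have $\Lambda_i\ge1$ and $\alpha_i\le130d^2Nj^2(128dB)^q/\Lambda_0=\varepsilon/4$. We claim that, after $i$ rounds, $\mathcal F$ and $\mathcal R$ are $(\alpha_i,\Lambda_i,\delta_i)$-approximations of $\mathcal E^{j^i}$ and $\mathcal E^{T\bmod j^i}$, respectively.

This is clear for $i=0$. Consider a call to \textsc{Multiply} in the next round, with arguments $\cT_1,\dots,\cT_m$, where $m\le j$. Apply Proposition~\ref{prop:product}, padding with identity tables if needed. The uncompressed product $\cT_1\cdots\cT_m$ approximates the required power of $\mathcal E$ with parameters
\[
\bigl(4B\alpha_i+64d^2Nj^2/\Lambda_i,\ \Lambda_{i+1},\ 12bj\Omega\delta_i\bigr).
\]
The tables $\mathcal C_t\cT_{t+1}\cdots\cT_m$, for $t=0,\dots,m$, lead from this product to the output. By Proposition~\ref{prop:compress} and Lemma~\ref{lem:context}, each is a $(1/\Lambda_0,\Lambda_{i+1},10\Omega2^{-B})$-approximation of its predecessor. Lemma~\ref{lem:absorb} composes all these approximations within the parameters $(\alpha_{i+1},\Lambda_{i+1},\delta_{i+1})$. This proves the claim.

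Now sum \eqref{eq:approx}, with $\lambda=0$, over the probes $(U_0,U',s,s',x_0,z_0,\one)$. Their norms sum to at most $8b^2|\cU|\le\Omega$. The two tables $\mathcal R$ and $\mathcal E^T$ give the totals $\widehat K$ and $\TV_T$. Hence $|\widehat K-\TV_T|\le\alpha_q\TV_T+\Omega\delta_q$, and \eqref{eq:delta} yields \eqref{eq:goal}.

\emph{Time.} There are at most $2qj$ calls to \textsc{Compress}, so the total time is $2^{O(\Xi)}$. By \eqref{eq:T}, $\log(2T)=O(\log h+\log(L/\varepsilon))$. If $\log(1/\varepsilon)\le L$, then $\log B=O(\log L)$, and
\[
\Xi=O\bigl(\sqrt{\log h\,\log L}+\log(L/\varepsilon)\bigr).
\]
Otherwise $L_\varepsilon\le2\log(1/\varepsilon)$ and $\Xi=O(\log(1/\varepsilon))$. The stated bound holds in both cases.
\end{proof}

The inequality $c\sqrt{\log h\log L}\le\sigma\log h+\frac{c^2}{4\sigma}\log L$ gives the bound $h^\sigma\operatorname{poly}(L/\varepsilon)$ announced in the introduction. For $\gamma=1/2$ the scheme is fully polynomial at each fixed width. For $\gamma=1$ and $k=\infty$ it takes time $2^{O(\sqrt{L\log L})}\varepsilon^{-O(1)}$.

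\section{Application: adaptive memory abstractions}\label{sec:app}

The procedure \textsc{Refine} of \cite{BRAJ} compares chains whose states are words of future outputs. Their width can be large. This section shows that it can be reduced to one, and that the problem is then solvable in polynomial time at every horizon.

\subsection{Reduction to width one}

Two words are \emph{comparable} if one is a prefix of the other. For a nonempty word $w$, let $w^-$ be $w$ without its first letter.

\begin{definition}[Forward abstraction]
A forward abstraction is a labeled Markov chain whose state set is a prefix-free set $W$ of nonempty words, each labeled by its first letter, such that $\tau_{w,w'}>0$ only if $w^-$ and $w'$ are comparable. The words are part of its description.
\end{definition}

Every chain built by \cite[Algorithm 1]{BRAJ} has this form. Its states are the leaves of a tree of words, and two consecutive states describe overlapping parts of one output sequence. We show that its output is a Markov process of variable memory length, in the sense of \cite{RST}.

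\begin{proposition}\label{prop:det}
From a rational forward abstraction one can compute, in polynomial time, a labeled Markov chain of width one with the same word probabilities.
\end{proposition}

\begin{proof}
Let $I$ be the set of proper prefixes of words in $W$, including the empty word. Let $J\subseteq I$ consist of the words all of whose suffixes lie in $I$. Then $J$ is closed under taking prefixes and suffixes. Consider an infinite path $s_1s_2\dots$ with positive transition probabilities. We claim that, for $u\in J$ and $a\in A$,
\begin{equation}\label{eq:look}
\text{the output begins with }ua\iff s_1\text{ begins with }ua.
\end{equation}

For empty $u$ this is the definition of the labeling. Let $u=cv$ with $c\in A$, and assume the claim for $v$. Suppose that $s_1$ begins with $cva$. Then $s_2$ is comparable with $va$. It is not a prefix of $v$, because $v\in I$ and $W$ is prefix-free. So $s_2$ begins with $va$, and the output begins with $cva$. Conversely, suppose that the output begins with $cva$. Then $s_2$ begins with $va$, so $s_1$ is comparable with $cva$. It is not a prefix of $cv\in I$, so it begins with $cva$. This proves \eqref{eq:look}.

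Define the \emph{memory} $\mathrm{mem}(y)$ of a word $y$ to be $y$ if $y\in J$, and its shortest suffix outside $J$ otherwise. Let $W_v$ be the set of states beginning with $v$, and let $p(y)>0$. If $y\in J$, then $p(ya)=\mu(W_{ya})$ by \eqref{eq:look}.

Otherwise write $y=y'cu$ with $\mathrm{mem}(y)=cu$, so that $u\in J$ and $cu\notin I$. On a path whose output begins with $ya$, the state at time $|y'|+2$ begins with $ua$. The preceding state is then comparable with $cu$. As $cu\notin I$, it is the unique $w\in W$ that is a prefix of $cu$. The Markov property and \eqref{eq:look} give
\[
p(ya)=\Pr[\text{the output begins with }y'c,\ s_{|y'|+1}=w]\sum_{w'\in W_{ua}}\tau_{w,w'}.
\]
The first factor does not depend on $a$. In both cases, normalising over $a$ gives the law of the next letter explicitly as a function of $\mathrm{mem}(y)$.

Since $J$ is closed under prefixes, $\mathrm{mem}(ya)=\mathrm{mem}(\mathrm{mem}(y)a)$. The reachable nonempty memories, labeled by their last letters, thus form a chain with the same word probabilities, whose state is determined by its output. It has at most $|A||I|$ states.
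\end{proof}

\subsection{A fully polynomial scheme}

At width one, each word probability is a single product of transition probabilities. This allows us to use the Fourier representation of $\min\{p_1,p_2\}$, which is familiar from kernel methods \cite{VZ}.

\begin{theorem}\label{thm:abs}
Suppose that each of $\Gamma_1,\Gamma_2$ is rational and is either a forward abstraction or a chain of width one. For every rational $\gamma\in(0,1]$ and every $k\le\infty$, one can approximate $\K^k_\gamma$ deterministically with relative error $\varepsilon\in(0,1)$, in time $\varepsilon^{-1}$ times a fixed polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:det} and Section~\ref{sec:prelim}, it suffices to achieve \eqref{eq:goal} with $b=1$. For each word of length $T$ with $p_1p_2>0$, put $\psi=\sqrt{p_1p_2}$ and $u=\ln(p_1/p_2)$. The sums below run over these words. Let $\nu$ be the probability measure on $[0,\infty)$ with density $1/(\pi(\omega^2+1/4))$. We have $\min\{p_1,p_2\}=\psi e^{-|u|/2}$ and $e^{-|u|/2}=\int\cos(\omega u)\,d\nu(\omega)$, so
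\[
\TV_T=1-\int\chi(\omega)\,d\nu(\omega),\qquad\chi(\omega)=\sum\psi\cos(\omega u).
\]

Take $B=CL_\varepsilon$ and $\eta=\varepsilon/(CB^2)$ for a large constant $C$. In the argument of $\chi$, round each $\omega\in[2^{-B},2^B]$ down to a power of $1+\eta$, and replace every other $\omega$ by $0$. The integral becomes a sum of $O(B/\eta)$ terms.

The frequencies outside $[2^{-B},2^B]$ have measure $O(2^{-B})$, and the words with $|u|>B$ satisfy $\sum\psi\le2e^{-B/2}$. Together they cause an error $O(e^{-B/2})$. Since $\int_0^{2^B}\omega\,d\nu=O(B)$, the remaining error is at most
\[
O(\eta B)\sum_{|u|\le B}\psi|u|\le O(\eta B^2)\sum\psi\,(1-e^{-|u|/2})\le O(\eta B^2)\,\TV_T ,
\]
where the last step uses $\sum\psi\le1$. For large $C$, the total error is at most $\frac\varepsilon4\TV_T+\varepsilon'/2$.

It remains to evaluate $\chi$. Index a matrix by the modes that contain one state of each chain. Let its entry from $(s_1,s_2)$ to $(s_1',s_2')$ be
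\[
\tau_1(s_1,s_1')^{1/2+\mathrm i\omega}\,\tau_2(s_2,s_2')^{1/2-\mathrm i\omega},
\]
or zero if either transition is impossible. Then $\chi(\omega)$ is the real part of the sum of row $U_0$ in the $T$-th power of this matrix. A reachable state has at most one successor with each label. By the Cauchy--Schwarz inequality, the absolute row sums are therefore at most $1$. Repeated squaring with $O(L_\varepsilon)$ bits of precision then evaluates $\chi(\omega)$ within $\varepsilon'/4$. The matrix entries, the nodes and their $\nu$-weights are values of elementary functions. Computing them to polynomially many bits adds an error of at most $\varepsilon'/4$. Each of the $O(B^3/\varepsilon)$ nodes thus costs time polynomial in $L_\varepsilon$.
\end{proof}

For $\gamma=1/2$, the algorithm of \cite{BRAJ} visits up to $O(|A|^2\varepsilon^{-\log|A|})$ words to reach additive error $\varepsilon$. On the chains compared by \textsc{Refine}, Theorem~\ref{thm:abs} reaches relative error $\varepsilon$ with exponent $1$, up to logarithms, for every alphabet.

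\section{Conclusions}\label{sec:concl}

For chains of bounded width, the Cantor-Kantorovich metric can be approximated with relative error in time subpolynomial in the effective horizon. For forward abstractions the time is polynomial in the input length and $1/\varepsilon$.

The exponent $c$ in Theorem~\ref{thm:main} is large, and we have not tried to optimise it. We also do not obtain polynomial time at exponentially long horizons when $b\ge2$. The extra factor in Theorem~\ref{thm:main} comes from balancing a cost polynomial in $j$ against a loss of order $B$ at each of about $\log T/\log j$ levels. Whether it can be removed is left open.

\appendix

\section{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

Let $a_i(w,w')$ be the indicator that the first $i$ letters of $w$ and $w'$ agree. Then
\[
\mathsf C_\gamma=1-\sum_{i=1}^{k-1}(1-\gamma)\gamma^{i-1}a_i-\gamma^{k-1}a_k .
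\]
Every coupling has $\E a_i\le R_i$. To attain all these bounds together, proceed through $i=k,k-1,\dots,0$. At stage $i$, within each set of words sharing a prefix $v$ of length $i$, match the remaining masses of $p_1$ and $p_2$ until one is exhausted. The total mass matched within that set is then $\min\{p_1(v),p_2(v)\}$. After stage $0$ we have a coupling with $\E a_i=R_i$ for all $i$. This proves the first equality in \eqref{eq:formula}. The second follows by summation by parts. The remaining assertions hold because $1=R_0\ge R_1\ge\dots\ge0$. \qed

\section{Proof of Lemma~\ref{lem:horizon}}\label{app:horizon}

We use the spanning argument behind equivalence testing \cite{Tzeng}, and a likelihood-ratio martingale as in \cite{CK}.

For a row $z$, put $V_k(z)=\sum_{|v|=k}|zM_v\one|$. Since $\sum_aM_a\one=\one$, this is nondecreasing in $k$ and at most $\|z\|_1$. The spaces spanned by $\{M_v\one:|v|\le t\}$ grow strictly with $t$ until they stabilise. The words of length at most $n$ therefore span all the vectors $M_v\one$. In particular, $\TV_n=0$ implies $\TV_k=0$ for all $k$. For $k\le n$, the number $\TV_k=\sum_{|w|=k}(p_1(w)-p_2(w))_+$ is a multiple of $Q^{-n}$. Together with monotonicity, this proves the first assertion.

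Next we show that
\begin{equation}\label{eq:norms}
V_k(z)\le H\,V_n(z)\quad\text{for every $k$ and every $z$ supported on a mode }U.
\end{equation}
Among the restrictions to $U$ of the vectors $M_v\one$ with $|v|\le n$, choose a basis $y_1,\dots,y_e$ of their span, where $e\le2b$. Choose $e$ coordinates on which they form an invertible matrix $Y$. Its entries are multiples of $Q^{-n}$ in $[0,1]$. Hence $|\det Y|\ge Q^{-ne}$, and the entries of $Y^{-1}$ are at most $(e-1)!\,Q^{ne}$ in absolute value. Let $z'$ be the row supported on these coordinates with $z'y_i=zy_i$ for all $i$. Since $|zy_i|\le V_n(z)$,
\[
V_k(z)=V_k(z')\le\|z'\|_1\le e^2(e-1)!\,Q^{ne}V_n(z)\le H\,V_n(z).
\]

Finally, draw an infinite word from the equal mixture of the two chains. Let $r_t$ be the value of $r=(p_1-p_2)/(p_1+p_2)$ on its first $t$ letters. This is a martingale in $[-1,1]$, and $\E|r_t|=\TV_t$. For a word $w$ of positive probability, the row $z_w=(z_0-r(w)x_0)M_w$ is supported on a mode, and
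\[
\E|r_{t+k}-r_t|=\sum_{|w|=t}V_k(z_w).
\]
By \eqref{eq:norms}, $\TV_\infty-\TV_t\le H\,\E|r_{t+n}-r_t|$. Martingale increments are orthogonal, so some $t\in\{0,n,\dots,(m-1)n\}$ has $\E(r_{t+n}-r_t)^2\le1/m$. For this $t$,
\[
\TV_\infty-\TV_{mn}\le\TV_\infty-\TV_t\le H/\sqrt m ,
\]
which is the second assertion. \qed

\begin{thebibliography}{99}
\bibitem{BRAJ} A. Banse, L. Romao, A. Abate and R. M. Jungers, ``Data-driven memory-dependent abstractions of dynamical systems via a Cantor-Kantorovich metric,'' arXiv:2405.08353, 2024.
\bibitem{BAJ} A. Banse, A. Abate and R. M. Jungers, ``Comparing labeled Markov chains: A Cantor-Kantorovich approach,'' arXiv:2511.18103, 2025.
\bibitem{FLL} W. Feng, L. Liu and T. Liu, ``On deterministically approximating total variation distance,'' in \emph{Proc. SODA}, 2024.
\bibitem{Fu} Y. Fu, ``On deterministically computing total variation distance via zonotope compression,'' arXiv:2609.24235, 2026.
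\bibitem{BCFM} A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel, ``Total variation distance estimation through domain reduction,'' arXiv:2609.18707, 2026.
\bibitem{CK} T. Chen and S. Kiefer, ``On the total variation distance of labelled Markov chains,'' in \emph{Proc. CSL-LICS}, 2014.
\bibitem{Kiefer} S. Kiefer, ``On computing the total variation distance of hidden Markov models,'' in \emph{Proc. ICALP}, 2018.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{VX} K. Varadarajan and X. Xiao, ``A near-linear algorithm for projective clustering integer points,'' in \emph{Proc. SODA}, 2012.
\bibitem{LL} C. Litterer and T. Lyons, ``High order recombination and an application to cubature on Wiener space,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
\bibitem{RST} D. Ron, Y. Singer and N. Tishby, ``The power of amnesia: Learning probabilistic automata with variable memory length,'' \emph{Machine Learning}, vol. 25, 1996.
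\bibitem{VZ} A. Vedaldi and A. Zisserman, ``Efficient additive kernels via explicit feature maps,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 34, 2012.
\bibitem{Tzeng} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
\end{thebibliography}

\end{document}
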